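# A Phase Transition between EXP3 and ε-Greedy in Stochastic Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case regret of exponential weighting of importance weighted rewards in stochastic multiarmed bandits. This family of strategies has a learning rate $\eta$ and an exploration rate $\varepsilon$, and it runs from EXP3 ($\eta=\varepsilon$) to $\varepsilon$-greedy ($\eta\to\infty$). The PAC-Bayes-Bernstein analysis charges all its members the same estimation error. We ask which of them actually pay it. For $K$ arms, constant parameters, and $T\gtrsim1/\varepsilon$ rounds, we show that the worst-case expected regret is, up to logarithmic factors,
$$K\varepsilon T+\min\{T,1/\eta\}+\min\{1,K\varepsilon e^{\eta/\varepsilon}\}\sqrt{T/\varepsilon}.$$
For fixed $K$ and $\varepsilon=1/\sqrt{KT}$, the regret climbs from $T^{1/2}$ to $T^{3/4}$ as $\eta/\varepsilon$ goes from $\frac14\ln T$ to $\frac12\ln T$. The upper bound holds round by round and with high probability. In particular, the original fixed-horizon EXP3, with no bias in its estimates, has regret $\tilde O(\sqrt{KT})$ with high probability in every stochastic environment. We also show that this last property is lost when the parameters vary with time in the usual way.

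## 1. Introduction

Importance weighted sampling is a basic tool for learning under limited feedback. It provides unbiased estimates of the rewards of all actions, but the estimates of rarely played actions have a large variance. This variance enters the regret bounds, and it is usually unclear how much of it enters the regret.

Seldin et al. (2012) introduced a PAC-Bayes-Bernstein inequality for martingales and applied it to a family of strategies for stochastic bandits. The strategies apply exponential weights with learning rate $\eta$ to the importance weighted rewards, and they give every arm probability at least $\varepsilon$. At $\eta=\varepsilon$ this is EXP3 (Auer et al., 2002b). As $\eta\to\infty$ it becomes an importance weighted version of $\varepsilon$-greedy (Auer et al., 2002a). For constant parameters, their argument bounds the per-round regret after $t$ rounds, with probability $1-\delta$, by
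$$K\varepsilon+\frac{\ln K}{\eta t}+O\left(\sqrt{\frac{\ln(Kt/\delta)}{t\varepsilon}}\right).\tag{1}$$
The last term does not depend on $\eta$, and it limits the total regret bound to order $T^{2/3}$. Seldin et al. expected the underlying variance bound to be tight for $\varepsilon$-greedy and loose for EXP3. We study what happens in between: *at which learning rate does a strategy stop behaving like EXP3 and start behaving like $\varepsilon$-greedy?*

We show that the last term of (1) should be multiplied by $\min\{1,K\varepsilon e^{\eta/\varepsilon}\}$. The resulting bound on the total regret is tight, up to logarithmic factors, in all four of $K$, $T$, $\varepsilon$, and $\eta$. For the standard exploration rate, the whole transition takes place within a factor of two in the learning rate.

The known bounds do not reveal this transition. The adversarial analysis of EXP3 controls the expected regret for $\eta\le\varepsilon$ (Auer et al., 2002b), and Audibert (2010, Theorem 28) allows $\eta\le5\varepsilon/4$. For larger $\eta$ the same argument produces a term of order $K\varepsilon e^{\eta/\varepsilon}T$, up to logarithms. For fixed $K$, $\varepsilon=T^{-1/2}$, and $\eta=\frac14\varepsilon\ln T$, both this argument and (1) give $\tilde O(T^{3/4})$, whereas the true order is $T^{1/2}$. Cesa-Bianchi et al. (2017) studied the learning rate of Boltzmann exploration, which uses unweighted averages and so does not have the large jumps that drive our result.

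High-probability bounds of order $\sqrt{KT}$ are usually obtained by changing the estimator, as in EXP3.P (Auer et al., 2002b) and EXP3-IX (Neu, 2015). The reason is that the unbiased cumulative estimates can have variance of order $T^{3/2}$ (Bubeck and Cesa-Bianchi, 2012, Section 3.2). Seldin et al. (2013) studied EXP3 in stochastic environments and proposed a modification with logarithmic regret. We are not aware of an earlier $\tilde O(\sqrt{KT})$ bound for unmodified EXP3 with logarithmic dependence on $1/\delta$.

Per-round guarantees have recently been studied for other algorithms. Liu et al. (2024) obtain near-optimal ones by eliminating arms. Zhan et al. (2025, 2026) obtain gap-dependent ones for unmodified Tsallis-INF, using Lyapunov functions of differences between importance weighted estimates.

Our upper bound starts from an observation in Section 3 of Seldin et al. (2012): the variance is small for arms that keep a large weight. The difficulty is that the best arm need not keep a large weight. It may be displaced by a slightly worse arm, which may be displaced by a worse one still. We stop this chain by finding a set of nearly optimal arms whose *total* weight stays large. The lower bound counts how often a suboptimal arm sinks to the exploration level, and charges each such event for the chance of a rebound.

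Section 2 presents the main results, Section 3 treats time-varying parameters, and Section 4 concludes. The longer proofs are in the appendix.

## 2. Main Results

We first prove a high-probability bound on the per-round regret and apply it to EXP3. We then match it with a lower bound, which locates the transition.

### 2.1 A Discounted Bernstein Bound on the Per-Round Regret

We begin with some definitions. There are $K\ge2$ arms. The rewards of each arm are drawn independently from a fixed distribution on $[0,1]$. For the analysis we number the arms so that their expected rewards satisfy $R(1)\ge\dots\ge R(K)$. Let $\Delta(a)=R(1)-R(a)$, and for a distribution $\rho$ over the arms let $\Delta(\rho)=\sum_a\rho(a)\Delta(a)$.

In round $t$ the player draws $A_t$ from $\pi_t$ and observes a reward $R_t$. Let $\mathcal T_t$ be the history up to round $t$, and define
$$R_t^a=\frac{R_t\,\mathbb 1\{A_t=a\}}{\pi_t(a)},\qquad S_t(a)=\sum_{u=1}^tR_u^a .$$
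For $\eta>0$ and $0<\varepsilon\le\frac1{2K}$ we consider the strategy
$$\rho_t(a)=\frac{e^{\eta S_t(a)}}{\sum_be^{\eta S_t(b)}},\qquad \pi_{t+1}(a)=\tilde\rho_t(a)=(1-K\varepsilon)\rho_t(a)+\varepsilon,\qquad t\ge0.\tag{2}$$
In the notation of Seldin et al. (2012), this is $\varepsilon_t=\varepsilon$ and $\gamma_t=\eta t$. We will often use the inequalities
$$\pi_{t+1}(a)\ge\tfrac12\rho_t(a)+\varepsilon,\qquad \tfrac12\Delta(\rho_t)\le\Delta(\tilde\rho_t)\le\Delta(\rho_t)+K\varepsilon.$$

The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. Define
$$\kappa=\eta/\varepsilon,\qquad\beta=\varepsilon e^{\kappa},\qquad m=\min\{1,K\beta\}.$$
We call $\beta$ the *rebound level*. By the next lemma, it limits the weight that a neglected arm can gain from a single reward.

**Lemma 1.** *For all $t$ and $a$,*
$$\rho_{t+1}(a)\le\rho_t(a)\,e^{\eta/\pi_{t+1}(a)}\le\max\{e\rho_t(a),\,2\beta\}.$$

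Our first theorem shows that the estimation error in (1) is paid only in proportion to $m$.

**Theorem 2.** *Let $\delta\in(0,1)$, $\ell=1+\ln K$, $L_t=\ln(2Kt/\delta)$, and $\bar\eta=\min\{\eta,\varepsilon\ln(1/\varepsilon)\}$. In every stochastic bandit problem, with probability at least $1-\delta$, strategy (2) satisfies for all $t\ge1$ simultaneously*
$$\Delta(\tilde\rho_t)\le K\varepsilon+C\left(K\bar\eta\,\ell L_t+\frac{\ell^2}{\eta t}+m\sqrt{\frac{L_t}{t\varepsilon}}\right).\tag{3}$$

**Corollary 3 (EXP3).** *Let $T\ge4K\ell$ and $\eta=\varepsilon=\sqrt{\ell/(KT)}$. With probability at least $1-\delta$,*
$$\Delta(\tilde\rho_t)\le C\ell^{3/2}\sqrt{\frac KT}\left(L_T+\frac Tt\right)\quad\text{for all }1\le t\le T,$$
*and consequently*
$$\sum_{t=0}^{T-1}\Delta(\tilde\rho_t)\le C\ell^{3/2}\sqrt{KT}\,\ln\frac{2KT}\delta .$$

**Proof.** Here $m\le eK\varepsilon$, so the last term in (3) is at most $eK\sqrt{\varepsilon L_t/t}\le e(K\varepsilon L_t+K/t)$. Since $K\le1/\eta$, substituting the parameters gives the first bound. Summation gives the second. ∎

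**Remarks:** The strategy does not depend on $\delta$. By the Hoeffding-Azuma inequality, the second bound also holds for the realized regret $TR(1)-\sum_{t\le T}R_t$. For these parameters, (1) gives a total regret of order $T^{3/4}$.

### 2.2 The Range between EXP3 and ε-Greedy

Let
$$W=\sup\ \mathbb E\sum_{t=0}^{T-1}\Delta(\tilde\rho_t),$$
where the supremum is over all stochastic problems with $K$ arms. The next theorem determines $W$ whenever each arm receives a sufficiently large constant number of exploratory pulls in expectation.

**Theorem 4.** *There is an absolute constant $C_0$ such that for all $K\ge2$, all $\eta>0$, and all $\varepsilon$ and $T$ with $C_0/T\le\varepsilon\le1/(2K)$,*
$$\frac{cF}{\ln^4T}\le W\le CF\ln^3T,$$
*where*
$$F=K\varepsilon T+\min\Big\{T,\frac1\eta\Big\}+\min\big\{1,K\varepsilon e^{\eta/\varepsilon}\big\}\sqrt{\frac T\varepsilon}.$$

**Corollary 5 (Phase transition).** *Fix $\theta>0$. Let $T\ge CK$, $\varepsilon=1/\sqrt{KT}$, and $\eta=\theta\varepsilon\ln(T/K)$. Then, up to powers of $\ln T$ and uniformly in $K$,*
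$$W\asymp\sqrt{KT}\cdot\begin{cases}1,&\theta\le\frac14,\\ (T/K)^{\theta-1/4},&\frac14\le\theta\le\frac12,\\ (T/K)^{1/4},&\theta\ge\frac12.\end{cases}$$

**Proof.** The first two terms of $F$ add up to order $\sqrt{KT}$. In the third term, $K\varepsilon e^{\eta/\varepsilon}=(T/K)^{\theta-1/2}$ and $\sqrt{T/\varepsilon}=\sqrt{KT}\,(T/K)^{1/4}$. ∎

**Remarks:** The constants in Theorem 4 do not depend on $\eta$. Hence $\theta=\frac12$ is already as bad, up to logarithms, as any larger learning rate. The theorem also explains why the transition is invisible at the exploration rate $\varepsilon=K^{-2/3}T^{-1/3}$ of Seldin et al. (2012). There $K\varepsilon T=\sqrt{T/\varepsilon}$, so the first term of $F$ hides the third.

## 3. Towards an Anytime Regret Bound

Seldin et al. (2012) work with time-varying parameters:
$$\rho_t(a)\propto e^{\gamma_tS_t(a)/t},\qquad\pi_{t+1}=\tilde\rho_t=(1-K\varepsilon_{t+1})\rho_t+\varepsilon_{t+1}.$$
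They prove a per-round bound of order $t^{-1/3}$. They suggest that order $t^{-1/2}$ is attainable, and they support this by experiments with $\varepsilon_t=1/\sqrt{Kt}$ and $\gamma_t=\sqrt{t\ln K/K}$. Corollary 3 confirms the suggestion when the horizon is known. The next theorem shows that the discount $m$ does not carry over to high-probability bounds for time-varying schedules.

**Theorem 6.** *Let $K=2$, $0<\alpha<1$, and $\nu=(1-\alpha)/2$. Suppose that $\varepsilon_t\in(0,\frac12]$, $\varepsilon_t=\Theta(t^{-\alpha})$, and $\gamma_t=\Omega(t^\chi)$ for some $\chi>\nu$. There are $t_0$ and $p$, depending only on the schedule, with the following property. For every $T\ge t_0$, in the Bernoulli problem with means $\frac12+\frac14T^{-\nu}$ and $\frac12$,*
$$\mathbb P\Big(\Delta(\tilde\rho_t)\ge\tfrac18T^{-\nu}\ \text{ for all }t_0\le t\le T\Big)\ge T^{-p}.$$

For the schedule used in the experiments, this means a total regret of order $T^{3/4}$ with inverse-polynomial probability.

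More generally, suppose that a schedule as in Theorem 6 admits a per-round bound $t^{-a}\,\mathrm{polylog}(t/\delta)$ for all problems and all $\delta$. Exploration forces $a\le\alpha$, and taking $\delta=T^{-p}/2$ forces $a\le(1-\alpha)/2$. Hence $a\le\frac13$.

Taking $\gamma_t=O(t^\nu)$ does not help. If the two arms always pay $T^{-\nu}$ and $0$, Markov's inequality gives $\gamma_TS_T(1)/T=O(1)$ with probability at least $\frac12$, and then $\Delta(\tilde\rho_T)=\Omega(T^{-\nu})$. Thus the exponent $\frac13$ of Seldin et al. is optimal for bounds of their form over these power-law schedules. This does not exclude bounds with polynomial dependence on $1/\delta$.

## 4. Discussion

We have determined, up to logarithmic factors, how much of the estimation error of importance weighted sampling turns into regret. The answer is governed by the rebound level $\varepsilon e^{\eta/\varepsilon}$. Estimates are noisy only while the corresponding weights are small, and the noise does damage only to the extent that one reward can make a small weight large.

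Several questions remain open. We have not optimized the logarithmic factors in Theorem 4. We have not determined the *expected* regret of time-varying schedules, to which the rare events of Theorem 6 may contribute little. Finally, the proof of Theorem 2 uses the fact that every arm starts with weight $1/K$, so an extension to general priors and to bandits with side information would need a further idea.

## Appendix A. Proofs

We prove Lemma 1 and Theorems 2, 4, and 6, in that order. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

### A.1 Proof of Lemma 1

The first inequality holds because $S_t(a)$ increases by at most $1/\pi_{t+1}(a)$ and no other sum decreases.

For the second, let $y=\rho_t(a)/(2\varepsilon)$. Then $\pi_{t+1}(a)\ge\varepsilon(1+y)$, so the middle expression is at most $2\varepsilon ye^{\kappa/(1+y)}$. If $y\ge\kappa$, this is at most $e\rho_t(a)$. If $y\le1$, it is at most $2\beta$. If $1<y<\kappa$, it is at most $2\varepsilon\kappa e^{\kappa/2}\le2\beta$. ∎

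### A.2 Proof of Theorem 2

Fix $T\ge1$, and let
$$L=\ln(2K^2T^2/\delta),\qquad\lambda=\eta L,\qquad\zeta=3\sqrt{L/(T\varepsilon)}.$$
We will show that with probability at least $1-\delta$,
$$\Delta(\rho_T)\le C\Big(K\bar\eta\,\ell L+\frac{\ell^2}{\eta T}+m\zeta\Big).\tag{4}$$
The theorem then follows by replacing $\delta$ with $\delta/(T(T+1))$ and taking a union bound over $T$.

The proof relies on two lemmas. Both use the inequality $e^x\le1+x+x^2$ for $x\le1$. The first is a form of the argument behind (1), and it handles arms with large gaps.

**Lemma 7.** *With probability at least $1-\delta/2$,*
$$\sum_{b:\,\Delta(b)>2\zeta}\rho_T(b)\Delta(b)\le\frac{2\ln K}{\eta T}.$$

**Proof.** If $T\varepsilon<L$, the sum is empty. Otherwise let $\mu=\sqrt{L\varepsilon/T}\le\varepsilon$. The variable $Z_t=R_t^b-R_t^1$ is at most $1/\varepsilon$. Its conditional mean is $-\Delta(b)$ and its conditional second moment is at most $2/\varepsilon$. Hence
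$$\mathbb E[e^{\mu Z_t}\mid\mathcal T_{t-1}]\le e^{-\mu\Delta(b)+2\mu^2/\varepsilon}.$$
By Markov's inequality and a union bound, except with probability $Ke^{-L}\le\delta/2$, all arms satisfy
$$S_T(b)-S_T(1)\le-T\Delta(b)+2\mu T/\varepsilon+L/\mu=-T(\Delta(b)-\zeta).$$
If $\Delta(b)>2\zeta$, this gives $\rho_T(b)\le e^{-\eta T\Delta(b)/2}$, that is, $\Delta(b)\le\frac2{\eta T}\ln\frac1{\rho_T(b)}$. The lemma follows because the entropy of $\rho_T$ is at most $\ln K$. ∎

The second lemma compares one arm with a set of better arms. For $k<b$ define
$$\rho_t[k]=\sum_{a\le k}\rho_t(a),\qquad q_t(b,k)=\frac{\rho_t(b)}{\rho_t[k]}.$$

**Lemma 8 (Comparison).** *With probability at least $1-\delta/2$, the following holds simultaneously for all $k<b$, all $0\le r\le t\le T$, all $U\ge1$, and all $g$ with $8\lambda U\le g\le\Delta(b)-\Delta(k)$. If $\rho_u[k]\ge1/U$ for $r\le u<t$, then*
$$q_t(b,k)\le q_r(b,k)\,e^{1-\eta g(t-r)/2}+U\Big(\frac{60\lambda}g+6\beta\Big).\tag{5}$$

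**Proof.** The right-hand side decreases in $g$, so we may take $g=\Delta(b)-\Delta(k)>0$. Write $q_t=q_t(b,k)$, and let
$$Z_{u+1}=R_{u+1}^b-\sum_{a\le k}\frac{\rho_u(a)}{\rho_u[k]}R_{u+1}^a .$$
Then $\mathbb E[Z_{u+1}\mid\mathcal T_u]\le-g$. By Jensen's inequality,
$$\frac{q_{u+1}}{q_u}=\frac{e^{\eta R^b_{u+1}}}{\sum_{a\le k}\frac{\rho_u(a)}{\rho_u[k]}e^{\eta R_{u+1}^a}}\le e^{\eta Z_{u+1}}\le e^{\eta/\pi_{u+1}(b)}.\tag{6}$$

Let $I_u$ be the indicator that $\rho_u(b)$ and $\rho_u[k]$ are both at least $8\lambda/g$. Suppose that $I_u=1$. Then $\lambda Z_{u+1}\le2\lambda/\rho_u(b)\le1$. Since at most one importance weighted sample is nonzero in a round,
$$\mathbb E[Z_{u+1}^2\mid\mathcal T_u]\le\frac1{\pi_{u+1}(b)}+\sum_{a\le k}\frac{\rho_u(a)^2}{\rho_u[k]^2\,\pi_{u+1}(a)}\le\frac2{\rho_u(b)}+\frac2{\rho_u[k]}\le\frac g{2\lambda}.$$
Thus $\mathbb E[e^{\lambda Z_{u+1}}\mid\mathcal T_u]\le e^{-\lambda g/2}$ whenever $I_u=1$.

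For fixed $s<t$, Markov's inequality now shows that, except with probability $e^{-L}$,
$$\sum_{u=s}^{t-1}I_u\Big(Z_{u+1}+\frac g2\Big)\le\frac L\lambda=\frac1\eta .$$
There are at most $K^2T^2$ choices of $(k,b,s,t)$, so with probability at least $1-\delta/2$ this holds for all of them. On that event, (6) gives
$$I_u=1\text{ for all }s\le u<t\quad\Longrightarrow\quad q_t\le q_s\,e^{1-\eta g(t-s)/2}.\tag{7}$$
The conclusion of (7) also holds trivially for $s=t$.

If $I_u=1$ for all $r\le u<t$, then (7) implies (5). Otherwise let $u$ be the last index in this range with $I_u=0$. Since $\rho_u[k]\ge1/U\ge8\lambda/g$, we must have $\rho_u(b)<8\lambda/g$. By (6) and Lemma 1,
$$q_{u+1}\le U\max\{8e\lambda/g,\,2\beta\}.$$
By (7), $q_t\le e\,q_{u+1}$, which again implies (5). ∎

**Proof of Theorem 2.** We work on the intersection of the events of Lemmas 7 and 8. If $K\beta>1/48$, Lemma 7 gives $\Delta(\rho_T)\le2\zeta+2\ln K/(\eta T)$, which implies (4). So assume that $K\beta\le1/48$. Then $\bar\eta=\eta\le\beta\le1$.

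Let $J=\lceil\log_2K\rceil+1$. If $T\le J$, then $\ell^2/(\eta T)\ge c$ and (4) is trivial. Otherwise let $\tau=\lfloor T/(J+1)\rfloor$, so that $\tau\ge T/(2J+2)$.

*Step 1: A set of good arms that keeps its weight.* Define
$$\phi(j)=480\lambda\sum_{i=1}^{j-1}\Big(\frac Ki+\ell\Big),$$
and let $k$ minimize $\Delta(j)-\phi(j)$ over $1\le j\le K$. Comparing with $j=1$ and with $j=b>k$ gives
$$\Delta(k)\le960\lambda K\ell,\qquad g_b:=\Delta(b)-\Delta(k)\ge480\lambda\max\Big\{\frac Kk,\,(b-k)\ell\Big\}.\tag{8}$$
In particular, $\sum_{b>k}(60\lambda/g_b+6\beta)\le\frac18+\frac18$.

Let $U=4K/k$. We claim that $\rho_t[k]\ge1/U$ for all $t\le T$. This holds for $t=0$. Suppose it holds at all times before $t$. By (8) we have $8\lambda U\le g_b$, so Lemma 8 applies with $r=0$ and gives
$$\frac1{\rho_t[k]}=1+\sum_{b>k}q_t(b,k)\le1+\frac{e(K-k)}k+\frac U4\le U.$$
This proves the claim.

*Step 2: A slightly larger set has constant weight.* Let $g=480\lambda K+5/(\eta\tau)$. For $0\le j\le J$, let $k_j$ be the largest index with $\Delta(k_j)\le\Delta(k)+jg$, and let $U_j=2+4K2^{-j}$. We claim that
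$$\rho_t[k_j]\ge1/U_j\qquad\text{for }j\tau\le t\le T.\tag{9}$$
For $j=0$ this follows from Step 1.

Assume (9) for some $j<J$, and let $(j+1)\tau\le t\le T$. Every $b>k_{j+1}$ satisfies $\Delta(b)-\Delta(k_j)\ge g\ge8\lambda U_j$. We apply Lemma 8 to the pairs $k_j<b$ with $r=t-\tau$. Since $\sum_{b>k_{j+1}}q_r(b,k_j)\le U_j$ and $\eta g\tau\ge5$,
$$\frac1{\rho_t[k_{j+1}]}\le1+\sum_{b>k_{j+1}}q_t(b,k_j)\le1+U_j\Big(e^{-3/2}+\frac18+\frac18\Big)\le1+\frac{U_j}2=U_{j+1}.$$
This proves (9). Since $U_J\le4$, we obtain $\rho_t[k_J]\ge\frac14$ for $T-\tau\le t\le T$.

*Step 3: The regret.* Let $\bar\Delta=\Delta(k)+Jg$. By (8),
$$\bar\Delta\le C\Big(\lambda K\ell+\frac{\ell^2}{\eta T}\Big).$$
Consider an arm $b$ with $\Delta(b)>2\bar\Delta$. It satisfies $\Delta(b)-\Delta(k_J)\ge\Delta(b)/2\ge32\lambda$. Lemma 8 with $U=4$ and $r=T-\tau$ gives
$$\rho_T(b)\le q_T(b,k_J)\le4\rho_r(b)\,e^{1-\eta\tau\Delta(b)/4}+\frac{480\lambda}{\Delta(b)}+24\beta .$$
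Multiplying by $\Delta(b)$ and using $xe^{1-x}\le1$, we get
$$\rho_T(b)\Delta(b)\le\frac{16\rho_r(b)}{\eta\tau}+480\lambda+24\beta\Delta(b).$$
We use this bound for arms with $2\bar\Delta<\Delta(b)\le2\zeta$, and Lemma 7 for arms with $\Delta(b)>2\zeta$. The remaining arms contribute at most $2\bar\Delta$. Altogether,
$$\Delta(\rho_T)\le2\bar\Delta+\frac{16}{\eta\tau}+480\lambda K+48K\beta\zeta+\frac{2\ln K}{\eta T},$$
which implies (4). ∎

### A.3 Proof of Theorem 4

Let $\Lambda=\ln T$ and $Q=\sqrt{T/\varepsilon}$. We take $C_0$ sufficiently large throughout. In particular, $K\le1/\varepsilon\le T$, $Q\le T$, and $\Lambda\ge1$.

For the upper bound, apply Theorem 2 with $\delta=1/T$. Then $\ell$ and $L_t$ are at most $C\Lambda$, and $\bar\eta\le\varepsilon\Lambda$. Summation over $t$ gives $W\le C\Lambda^3(K\varepsilon T+1/\eta+mQ)$. Together with $W\le T$, this proves the upper bound.

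The lower bound relies on four lemmas. The first expresses the regret through the error of the linear approximation to the usual potential function. Define
$$\Phi_t=\frac1\eta\ln\sum_ae^{\eta S_t(a)},\qquad B_t=\Phi_t-\Phi_{t-1}-\sum_a\rho_{t-1}(a)R_t^a .$$
By Jensen's inequality, $B_t\ge0$. Also,
$$0\le\Phi_t-\max_aS_t(a)\le\frac{\ln K}\eta=\Phi_0.\tag{10}$$

**Lemma 9.** *In every problem and for every $n\le T$,*
$$2W\ge\sum_{t=1}^n\mathbb EB_t-\mathbb E\big[\max_aS_n(a)-S_n(1)\big].$$

**Proof.** By (10) and the unbiasedness of $R_t^a$,
$$\mathbb E\max_aS_n(a)\ge\mathbb E\Phi_n-\Phi_0=\sum_{t=1}^n\mathbb EB_t+nR(1)-\sum_{t=0}^{n-1}\mathbb E\Delta(\rho_t).$$
Now use $nR(1)=\mathbb ES_n(1)$ and $\Delta(\rho_t)\le2\Delta(\tilde\rho_t)$. ∎

We fix the constants
$$c_0=\frac1{2000},\qquad c_1=\frac{c_0}{28},\qquad\Delta_0=\frac{c_0Q}T,\qquad s=\lfloor c_1^2T\rfloor .$$
In a *test problem*, arm 1 always pays 1. Some of the other arms, the *challengers*, pay Bernoulli rewards with mean $1-\Delta_0$. The remaining arms pay 0.

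For a challenger $b$, let $D_t=S_t(1)-S_t(b)$. Given $d,w>0$, define
$$h(x)=\min\Big\{1,\frac{(x-d)^+}w\Big\},\qquad H_t=\big(h(D_t)-h(D_{t-1})\big)^+ .$$
The sum of the $H_t$ counts the upcrossings of $[d,d+w]$, including fractional ones. Only a pull of arm 1 can increase $D_t$, so $H_t\le R_t^1/w$ and
$$\mathbb E[H_t\mid\mathcal T_{t-1}]\le1/w.\tag{11}$$
The next lemma shows that there are many upcrossings. Its proof uses a discrete version of Tanaka's formula.

**Lemma 10 (Upcrossings).** *Suppose that $d\ge\ln(1/\varepsilon)/\eta$ and $d+w\le c_1Q$. For every challenger in a test problem and every $T/2\le n\le T$,*
$$\mathbb E\sum_{t=s+1}^nH_t\ge c_1\sqrt{\varepsilon T}.$$

**Proof.** Write $D_t=\Delta_0t+M_t$. Then $M_t$ is a martingale whose increments $X_t$ satisfy $|X_t|\le2/\varepsilon$ and
$$\mathbb E[X_t^2\mid\mathcal T_{t-1}]=\frac1{\pi_t(1)}+\frac{1-\Delta_0}{\pi_t(b)}-\Delta_0^2\in\Big[\frac1{2\pi_t(b)},\,\frac2\varepsilon\Big].$$
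In particular, $\mathbb EM_t^2\le2t/\varepsilon$. Expanding the fourth power gives
$$\mathbb EM_t^4-\mathbb EM_{t-1}^4\le8\,\mathbb E[M_{t-1}^2X_t^2]+3\,\mathbb EX_t^4\le\frac{32T}{\varepsilon^2}+\frac{24}{\varepsilon^3},$$
so $\mathbb EM_n^4\le56Q^4$.

Let $N=\sum_{t=s+1}^n\mathbb Eh(D_{t-1})$, so that $N\le T$. We first show that
$$\mathbb ED_n^+-\Delta_0N\ge c_0Q/4=7c_1Q.\tag{12}$$
If $N\le T/4$, this follows from $\mathbb ED_n^+\ge\Delta_0n\ge\Delta_0T/2$.

Suppose that $N>T/4$. Whenever $h(D_{t-1})>0$, we have $\rho_{t-1}(b)\le e^{-\eta d}\le\varepsilon$, and hence $\pi_t(b)\le2\varepsilon$. Therefore $\mathbb EM_n^2\ge N/(4\varepsilon)\ge Q^2/16$. By Hölder's inequality,
$$\mathbb ED_n^+\ge\mathbb EM_n^+=\tfrac12\mathbb E|M_n|\ge\frac{(\mathbb EM_n^2)^{3/2}}{2(\mathbb EM_n^4)^{1/2}}\ge\frac Q{1000}=2c_0Q.$$
Since $\Delta_0N\le c_0Q$, (12) holds in this case too.

Now let $f(x)=\int_{-\infty}^xh(y)\,dy$. Then $x^+-c_1Q\le f(x)\le x^+$, and so
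$$\mathbb Ef(D_s)\le\Delta_0s+\sqrt{2s/\varepsilon}\le2c_1Q.$$
Since $h$ is monotone and $|D_t-D_{t-1}|\le1/\varepsilon$,
$$f(D_t)-f(D_{t-1})-h(D_{t-1})(D_t-D_{t-1})\le\frac1\varepsilon\,|h(D_t)-h(D_{t-1})| .$$
Sum over $s<t\le n$ and take expectations. The left-hand side becomes $\mathbb Ef(D_n)-\mathbb Ef(D_s)-\Delta_0N$, which is at least $4c_1Q$ by (12). On the right-hand side, $\sum_t|h(D_t)-h(D_{t-1})|\le1+2\sum_tH_t$. Hence
$$1+2\,\mathbb E\sum_{t=s+1}^nH_t\ge4c_1\sqrt{\varepsilon T},$$
and the lemma follows because $\varepsilon T\ge C_0$. ∎

The next two lemmas give the cost of an upcrossing, first for moderate learning rates and then for large ones.

**Lemma 11.** *There is an absolute constant $c_2\in(0,\frac14]$ such that the conditions*
$$\kappa\ge4,\qquad K\beta\le\frac{c_2}{\sqrt\Lambda},\qquad K\varepsilon T+\frac1\eta\le\frac{c_2Q}{\Lambda^3}$$
*imply $W\ge cK\beta Q/\kappa^3$.*

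**Proof.** Let all arms except arm 1 be challengers. Apply Theorem 2 with $\delta=T^{-3}$. Since $s\ge c_1^2T/2$, with probability at least $1-T^{-3}$ all $s\le t\le T$ satisfy
$$\tfrac12\Delta_0(1-\rho_t(1))\le\Delta(\tilde\rho_t)\le\frac CT\Big(\Lambda^3\big(K\varepsilon T+\tfrac1\eta\big)+K\beta\sqrt\Lambda\,Q\Big)\le\frac{2Cc_2Q}T .$$
For sufficiently small $c_2$, it follows that
$$\mathbb P\big(\rho_t(1)\ge\tfrac12\text{ for all }s\le t\le T\big)\ge1-T^{-3}.\tag{13}$$

Take $w=1/\eta$ and $d=(1+\ln(\kappa/\varepsilon))/\eta$. Since $\beta\le\frac14$, we have $\kappa\le\Lambda$ and $\eta\le\frac14$. Hence $d+w\le4\Lambda/\eta\le c_1Q$ for small $c_2$, and Lemma 10 applies.

Fix a challenger $b$ and a history with $\rho_{t-1}(1)\ge\frac12$. We claim that
$$\mathbb E[B_t\mathbb 1\{A_t=b\}\mid\mathcal T_{t-1}]\ge\frac{e^\kappa}{16e^3\kappa^3}\,\mathbb E[H_t\mid\mathcal T_{t-1}].\tag{14}$$
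We have $\pi_t(1)\ge\frac14$, so $D_t-D_{t-1}\le4\le1/\eta$. Thus $H_t=0$ unless $|D_{t-1}-d|<1/\eta$, and it suffices to consider this case. There the weight $\rho=\rho_{t-1}(b)=\rho_{t-1}(1)e^{-\eta D_{t-1}}$ satisfies
$$\frac\varepsilon{2e^2\kappa}\le\rho\le\frac\varepsilon\kappa .$$
Consequently $\varepsilon\le\pi_t(b)\le\varepsilon(1+1/\kappa)$, and $x=\eta/\pi_t(b)$ lies in $[\kappa-1,\kappa]$.

With conditional probability at least $\varepsilon/2$, arm $b$ is played and pays 1. In that event, since $\rho e^x\le1$ and $x\ge3$,
$$\eta B_t=\ln\big(1+\rho(e^x-1)\big)-\rho x\ge\rho\Big(\frac{e^x-1}2-x\Big)\ge\frac{\rho e^x}4\ge\frac\beta{8e^3\kappa}.$$
So the left-hand side of (14) is at least $\beta/(16e^3\kappa^2)$. By (11), $\mathbb E[H_t\mid\mathcal T_{t-1}]\le\eta=\kappa\varepsilon$. This proves (14).

We sum (14) over the challengers and over $s<t\le T$. By Lemma 10, (13), and $H_t\le1$,
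$$\sum_{t=1}^T\mathbb EB_t\ge(K-1)\frac{e^\kappa}{16e^3\kappa^3}\big(c_1\sqrt{\varepsilon T}-T^{-2}\big).$$
The quantity $\max_aS_T(a)-S_T(1)$ vanishes when $\rho_T(1)\ge\frac12$, and it never exceeds $T/\varepsilon\le T^2$. By (13), its expectation is at most $1/T$.

Since $e^\kappa/\kappa^3\ge\frac16$ and $\varepsilon T\ge C_0$, both error terms are absorbed by the main term. Lemma 9 gives $W\ge cKe^\kappa\sqrt{\varepsilon T}/\kappa^3=cK\beta Q/\kappa^3$. ∎

**Lemma 12.** *If $\varepsilon\le1/128$ and $\kappa\ge64\ln(1/\varepsilon)$, then $W\ge cQ$.*

**Proof.** Let arm 2 be the only challenger, and take $d=w=1/(8\varepsilon)$. The assumptions give
$$\frac{\ln K}\eta\le\frac{\ln(1/\varepsilon)}\eta\le\frac d8,\qquad2\le\frac d8 .$$
Also, $d+w\le c_1Q$ because $\varepsilon T\ge C_0$, so Lemma 10 applies.

Write $S_t^*=\max_aS_t(a)$, and note that $S_t^*=S_t(2)+D_t^+=S_t(1)+D_t^-$. By (10) and the bound $\sum_a\rho_{t-1}(a)R_t^a\le2$,
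$$B_t\ge S_t^*-S_{t-1}^*-d/4 .$$
We claim that $\mathbb E[B_t\mid\mathcal T_{t-1}]\ge\frac d{10}\,\mathbb E[H_t\mid\mathcal T_{t-1}]$. There are three cases.

- Suppose that $D_{t-1}<d/2$. If $H_t>0$, then arm 1 was played and $D_t>d$. So $S^*$ increased by at least $d/2$, and $B_t\ge d/4\ge\frac d4H_t$.
- Suppose that $d/2\le D_{t-1}<2d$. Then $\pi_t(2)\le2\varepsilon$. With conditional probability at least $\varepsilon/2$, arm 2 is played and pays 1. This lowers $D$ by at least $4d$ and raises $S^*$ by at least $2d$. Hence $\mathbb E[B_t\mid\mathcal T_{t-1}]\ge\frac\varepsilon2\cdot\frac{7d}4>\frac1{10}$, and the claim follows from (11).
- Suppose that $D_{t-1}\ge2d$. Then $H_t=0$.

By Lemma 10, $\sum_{t\le n}\mathbb EB_t\ge c_1Q/80$ for all $T/2\le n\le T$. We have $S_n^*-S_n(1)=D_n^-\le|M_n|\,\mathbb 1\{D_n<0\}$, so Lemma 9 and the Cauchy-Schwarz inequality give
$$2W\ge Q\Big(\frac{c_1}{80}-\sqrt{2\,\mathbb P(D_n<0)}\Big).$$
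If the square root is at most $c_1/160$ for some $n$ in this range, we are done. Otherwise $\mathbb P(D_n<0)\ge c$ for all such $n$. When $D_n<0$ we have $\rho_n(1)\le\frac12$, and hence $\Delta(\tilde\rho_n)\ge\Delta_0/4$. Summing over $T/2\le n<T$ gives $W\ge c\Delta_0T\ge cQ$. ∎

**Proof of the lower bound in Theorem 4.** Let $F_0=K\varepsilon T+\min\{T,1/\eta\}$, so that $F=F_0+mQ$.

Consider first the problem in which arm 1 pays 1 and all other arms pay 0. There $\Delta(\tilde\rho_t)\ge(K-1)\varepsilon$ and $\Delta(\rho_t)\ge\frac12e^{-\eta S_t(1)}$. By Jensen's inequality, $\mathbb E\Delta(\rho_t)\ge\frac12e^{-\eta t}$. Summation gives $W\ge cF_0$.

We may therefore assume that
$$mQ>C_1\Lambda^4F_0\tag{15}$$
for a large absolute constant $C_1$, and it remains to show that $W\ge cmQ/\Lambda^4$. Since $Q\le T$, (15) implies that $F_0=K\varepsilon T+1/\eta$ and $K\varepsilon<m/(C_1\Lambda^4)$. In particular $\varepsilon\le1/128$. If $\kappa\ge64\ln(1/\varepsilon)$, Lemma 12 completes the proof.

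Otherwise $\kappa\le64\Lambda$, and we reduce to Lemma 11 by scaling the rewards. Define $m'$ and $\kappa'$ by
$$K\varepsilon e^{\kappa'}=m'=\min\Big\{K\beta,\frac{c_2}{\sqrt\Lambda}\Big\}.$$
Then $\kappa'\le\kappa$ and $m'\ge c_2m/\sqrt\Lambda$. It follows that $e^{\kappa'}\ge c_2C_1$, so $\kappa'\ge4$ for large $C_1$. The ratio $\sigma=\kappa'/\kappa$ therefore lies in $[\frac1{16\Lambda},1]$. By (15),
$$K\varepsilon T+\frac1{\sigma\eta}\le16\Lambda F_0\le\frac{16Q}{C_1\Lambda^3}\le\frac{c_2Q}{\Lambda^3}.$$
Thus Lemma 11 applies to the learning rate $\sigma\eta$. It provides a problem in which that learning rate has regret at least $cm'Q/\kappa'^3$.

Multiply all rewards in this problem by $\sigma$, and run the strategy with learning rate $\eta$. The actions have the same distribution as before, and the regret is multiplied by $\sigma$. Hence
$$W\ge\frac{c\,\sigma m'Q}{\kappa'^3}=\frac{c\,m'Q}{\kappa\kappa'^2}\ge\frac{c\,mQ}{\Lambda^{7/2}}.\qquad∎$$

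### A.4 Proof of Theorem 6

The proof uses a change of measure, as in the lower bounds on regret tails of Salomon and Audibert (2011) and Fan and Glynn (2021). In this subsection constants may depend on the schedule, but not on $T$.

Let $Y_t=S_t(2)-S_t(1)$, and let $\mathcal E_t$ be the event that $Y_u\ge u^{1-\nu}$ for all $t_0\le u\le t$. Since $\chi>\nu$, for sufficiently large $t_0\ge2$ and all $t\ge t_0$, this event implies
$$\rho_t(1)\le e^{-\gamma_tt^{-\nu}}\le\varepsilon_{t+1},\qquad\pi_{t+1}(1)\le2\varepsilon_{t+1}\le\tfrac12.\tag{16}$$
So it suffices to prove that $\mathbb P(\mathcal E_T)\ge T^{-p}$.

Let $\mathbb P'$ be the distribution of the game in which the mean of arm 1 is changed to $\frac12-At^{-\nu}$ in the rounds $t>t_0$. The constant $A$ is chosen below, and $t_0$ is then taken large enough that $At_0^{-\nu}\le\frac14$. Under $\mathbb P'$,
$$Y_t=Y_{t_0}+A\sum_{u=t_0+1}^tu^{-\nu}+M_t,$$
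where $M_t$ is a martingale with $M_{t_0}=0$ whose increments have conditional variance at most $2/\varepsilon_t$.

Divide time into the blocks $(n,2n]$ with $n=2^jt_0$. The total conditional variance in a block is at most $Cn^{1+\alpha}=Cn^{2(1-\nu)}$. By Doob's maximal inequality, given any past, with probability at least $\frac12$ we have $|M_t-M_n|\le Cn^{1-\nu}$ throughout the block.

At most $\log_2T$ blocks are needed to reach $T$. Summing a geometric series, we find that given any history up to $t_0$, with probability at least $1/T$,
$$|M_t|\le C_2t^{1-\nu}\qquad\text{for all }t_0\le t\le T.$$
Here $C_2$ depends on neither $A$ nor $t_0$. We take $A=C_2+1$.

With probability at least $\prod_{t\le t_0}(\varepsilon_t/2)$, arm 2 is played and pays 1 in each of the first $t_0$ rounds. Then $Y_{t_0}\ge t_0\ge At_0^{1-\nu}$. If the bound on $|M_t|$ also holds, then
$$Y_t\ge At_0^{1-\nu}+A(t-t_0)t^{-\nu}-C_2t^{1-\nu}\ge t^{1-\nu}.$$
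Hence $\mathbb P'(\mathcal E_T)\ge c/T$.

Let $G_t$ be the likelihood ratio of $\mathbb P'$ with respect to $\mathbb P$ on $\mathcal T_t$, so that $G_{t_0}=1$. For $t_0<t\le T$, the two means of arm 1 differ by at most $(A+1)t^{-\nu}$, and its mean under $\mathbb P$ lies in $[\frac12,\frac34]$. By (16) and the identity $\alpha+2\nu=1$, on $\mathcal E_{t-1}$ we have
$$\mathbb E\big[(G_t/G_{t-1})^2\mid\mathcal T_{t-1}\big]\le1+C\pi_t(1)\,t^{-2\nu}\le1+C/t .$$
Since $\mathcal E_t\subseteq\mathcal E_{t-1}$, iteration gives $\mathbb E[G_T^2\mathbb 1_{\mathcal E_T}]\le T^C$. By the Cauchy-Schwarz inequality,
$$\mathbb P(\mathcal E_T)\ge\frac{\mathbb P'(\mathcal E_T)^2}{\mathbb E[G_T^2\mathbb 1_{\mathcal E_T}]}\ge T^{-p}$$
for a suitable $p$. ∎
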